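# Estimating Seroprevalence Without Knowing Which Strata to Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Seroprevalence estimates from convenience samples are often standardized over covariate strata and corrected for assay error. Fine stratification leaves strata empty, and collapsing them presumes that one knows which strata were sampled at the same rate. In this paper, the $k$ strata are assumed to form at most $m$ unknown groups with a common sampling rate. The number $m\ge2$ is fixed and known, and the rates lie within a known factor of one another. When the rates of different groups are separated, the minimax error is determined up to constants for every target population, and a reweighted Rogan-Gladen estimator attains it. For an informative assay and validation samples comparable in size to the main sample size $n$, root-$n$ estimation is possible in all populations if and only if $k=O(n^{(m-1)/(2m-3)})$. Consistent estimation is possible if and only if $k=o(n^{(2m-1)/(2m-2)})$. Without separation these thresholds persist, except that for two groups the first falls from $n$ to $n^{15/16}$. By contrast, every rule that collapses strata using their counts requires $k=O(n^{1/2})$ and $k=o(n)$, respectively.

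## 1 Introduction

Antibody surveys measure how much of a population has been exposed to a pathogen. They frequently rely on imperfect assays and on blood collected for other purposes. Rosin et al. (2021) address both problems by combining direct standardization with the correction of Rogan and Gladen (1978). For a fixed number of strata, they show that the resulting estimator is consistent and asymptotically normal.

Standardization assumes that people in the same stratum are equally likely to be sampled. This favors fine strata, but fine strata are often empty. Rosin et al. find in simulations with 80 strata that discarding the empty ones causes bias. They mention collapsing strata as a remedy that needs no regression model, and they caution that it fails if the merged strata have different sampling probabilities (see also Little, 1993). Suppose, then, that a valid collapsing into a few groups exists but the analyst does not know it. This is the response homogeneity group model of survey sampling (Särndal et al., 1992, Ch. 15) with unknown groups. The question studied here is how many strata can then be used.

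Existing theory for many strata allows arbitrarily many sampling rates. Ma et al. (2021) give the minimax error when the design is known, and a polynomial estimator when only a lower bound on the sampling probabilities is known. For the related problem of adjusting a treatment effect for a confounder with $k$ levels, Zeng et al. (2024) prove a lower bound of order $n^{-1/2}+k/(n\log n)$, and Tan and Syrgkanis (2026) report a matching estimator. Zeng et al. also show that a known uniform covariate distribution does not restore consistency when $n\le k^{1-\beta}$, $\beta>0$. Up to logarithms, the thresholds in this literature are thus $k\approx n^{1/2}$ for root-$n$ error and $k\approx n$ for consistency. Greenshtein and Ritov (2019) propose mixture likelihood as an alternative to collapsing empty strata. None of these works gives a minimax rate for a bounded number of unknown groups.

Several established ideas are used below. A distribution with $m$ atoms can be recovered from $2m-1$ moments by means of polynomials that vanish at the atoms (Lindsay, 1989; Wu and Yang, 2020), and recovery is harder when atoms nearly coincide (Heinrich and Kahn, 2018). The lower bounds match moments of Poisson mixtures, following Raskhodnikova et al. (2009), Valiant (2011), and Wu and Yang (2019). The last of these is also the source of reweighting by the reciprocal of the rate. What is new is the determination of which moments the standardization problem requires, from which strata, and at what cost.

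Section 2 introduces the model and bounds what collapsing can achieve. Section 3 constructs an estimator and shows that, for separated groups, its error has the optimal order in every population. Section 4 derives the thresholds for the number of strata, with and without separation. Section 5 discusses limitations. All proofs are given in the Appendices.

## 2 Standardization with collapsed strata

### 2.1 Problem setup

The target population has strata $z_1,\dots,z_k$ with known proportions $\gamma_j>0$ and arbitrary seroprevalences $\pi_j\in[0,1]$. The estimand is $\pi=\sum\gamma_j\pi_j$, where unlabeled sums run over strata. The assay has sensitivity $\sigma_e$ and specificity $\sigma_p$ in every stratum. With $J=\sigma_e+\sigma_p-1$, a member of stratum $j$ tests positive with probability $\rho_j=1-\sigma_p+J\pi_j$.

Three independent samples are observed. Validation samples of $n_1$ true positives and $n_2$ true negatives give the proportions $\hat\sigma_e$ and $\hat\sigma_p$, and $\hat J=\hat\sigma_e+\hat\sigma_p-1$. The main study consists of $n$ independent pairs $(X,Z)$, where $X$ is the test result and the probabilities $s_j=P(Z=z_j)$ are unknown. Let $N_j$ be the number of participants from stratum $j$, and let $\hat\rho_j$ be the proportion of them testing positive, with $\hat\rho_j=0$ if $N_j=0$. Write $\lambda_j=n\gamma_j$.

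The *selection ratio* $r_j=s_j/\gamma_j$ is proportional to the chance that a member of stratum $j$ is sampled. The model $\mathcal M_\zeta$ consists of all parameter values such that

- **(A1)** the $r_j$ lie in $[1/\kappa,\kappa]$ and take at most $m$ distinct values;
- **(A2)** distinct values of the $r_j$ differ by at least $\zeta$;
- **(A3)** $J\ge\tau$.

Neither the values nor their assignment to strata is known. The groups are called *separated* if $\zeta>0$. Throughout, $m\ge2$, $\kappa\ge2$, $0\le\zeta\le1/(4m)$, $0<\tau\le0.9$, $k\ge2$, and $n\ge\max(100,2m)$. The minimax error in population $\gamma$ is
$$\mathcal R_\zeta(\gamma)=\inf_{\hat\pi}\sup_{\mathcal M_\zeta}\mathbb E|\hat\pi-\pi|.$$
Unless stated otherwise, positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $m$, $\kappa$, and $\zeta$.

### 2.2 Limits of collapsing and restriction

If the groups were known, collapsing to $m$ strata would give root-$n$ error for any $k$. In practice, the collapsing may be chosen after seeing the counts. The resulting estimator has the form
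$$\frac{\sum W_j\hat\rho_j+\hat\sigma_p-1}{\hat J},\qquad W_j\ge0,\quad \sum W_j=1,\quad W_j=0\text{ if }N_j=0, \tag{1}$$
where the weights are functions of $\gamma$ and $(N_1,\dots,N_k)$. This form also covers the restricted estimator of Rosin et al. and normalized inverse probability weighting with any fitted selection model.

**Proposition 1.** *Let $\Gamma=\sum\gamma_jI(\lambda_j\le1/8)$. Every estimator of the form (1) satisfies $\sup_{\mathcal M_\zeta}\mathbb E|\hat\pi-\pi|\ge\Gamma/12$. This holds even with two groups and a perfect assay.*

If $k-1$ strata have proportion $\min\{1/(8n),1/k\}$, then $\Gamma\asymp\min(1,k/n)$. Hence such estimators can have root-$n$ error in all populations only if $k=O(n^{1/2})$, and can be consistent in all populations only if $k=o(n)$.

## 3 Standardization with unknown groups

### 3.1 Estimator

When most strata have at most one participant, individual strata cannot be classified reliably. Classification turns out to be unnecessary. For a polynomial $Q(x)=\sum_\ell q_\ell x^\ell$, define
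$$[Q]_j=\sum_\ell q_\ell\frac{(N_j)_\ell}{(n)_\ell\,\gamma_j^\ell},\qquad (N)_\ell=N(N-1)\cdots(N-\ell+1).$$
This statistic is unbiased for $Q(r_j)$. Let $A$ be the set of values of the $r_j$, and let $P_A(x)=\prod_{a\in A}(1-x/a)$. The weight $1-[P_A]_j$ is zero when stratum $j$ is empty, yet it has mean one whichever group the stratum belongs to. For two groups with ratios $a$ and $a'$ it equals
$$\Big(\frac1a+\frac1{a'}\Big)\frac{N_j}{n\gamma_j}-\frac{N_j(N_j-1)}{aa'\,n(n-1)\gamma_j^2}.$$
A very rare stratum that is observed twice receives a negative weight, so Proposition 1 does not apply.

These weights are noisy in the rarest strata, which should therefore be downweighted. Define
$$\Lambda_{j,\ell}=\min(\lambda_j,\lambda_j^\ell),\qquad H=\sum\Lambda_{j,2m-1},$$
$$\Phi_\ell(\tau)=\min_{0\le u_j\le\gamma_j}\Big\{\sum(\gamma_j-u_j)+\frac1\tau\Big(\sum\frac{u_j^2}{\Lambda_{j,\ell}}\Big)^{1/2}\Big\}. \tag{2}$$
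Expression (2) balances omitted population mass against the noise of a polynomial of degree $\ell$. For $\ell=1$ it has the form of the convex program used by Ma et al. (2021) for known designs. Let $u$ attain $\Phi_{2m-2}(1)$ and let $v$ attain $\Phi_m(\tau)$; explicit minimizers appear in Appendix B.3. Put $U=\sum u_j$ and $w_j=U\Lambda_{j,2m-1}/H$.

The polynomial $P_A$ is estimated from the counts alone. Each of the $2m-1$ estimating functions
$$\sum u_j[x^iP]_j\quad(0\le i\le m-2),\qquad \sum w_j[x^iP]_j\quad(0\le i\le m-1) \tag{3}$$
has mean zero at $P=P_A$. Let $\hat P$ minimize their largest absolute value over polynomials $P(x)=1+\sum_{\ell=1}^m\beta_\ell x^\ell$ with $|\beta_\ell|\le\binom m\ell\kappa^\ell$. This is a linear program in $m$ coefficients. The proposed estimator is
$$\hat\pi=T/\hat J,\qquad T=\sum v_j\,(1-[\hat P]_j)\,(\hat\rho_j+\hat\sigma_p-1), \tag{4}$$
truncated into $[0,1]$ and set to zero if $\hat J\le0$. It does not use $\zeta$.

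### 3.2 Minimax error

**Theorem 1.** *Suppose the groups are separated. For every population $\gamma$,*
$$\mathcal R_\zeta(\gamma)\asymp\min\Big\{1,\ \frac1{\tau\sqrt{n_1}}+\frac1{\tau\sqrt{n_2}}+\Phi_m(\tau)+\Phi_{2m-2}(1)+\frac1{\sqrt H}\Big\},$$
*and (4) attains this order. The constants do not depend on $\gamma$, $k$, $\tau$, or the sample sizes.*

The first two terms come from the validation studies. The other three come from the main study:

- $\Phi_m(\tau)$ is incurred even if the possible values of the sampling rates are known.
- $H^{-1/2}$ is the cost of locating one of the values, using whichever strata are most informative.
- $\Phi_{2m-2}(1)$ is the cost of locating the others, which may occur only in rare strata.

The last two costs concern the counts and not the test results. Unlike the terms in the variance formula of Rosin et al., they are not inflated by a weak assay.

Exact homogeneity is not needed for the upper bound. If each $r_j\in[1/\kappa,\kappa]$ is within $\eta$ of a set of values satisfying (A1) and (A2), the error bound for (4) increases by at most $C\eta$.

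### 3.3 Asymptotic normality

The limit law of Rosin et al. is recovered by reserving the polynomial weights for small strata. Let $b=(n\log n/k)^{1/2}$, and use
$$u_j=v_j=\gamma_jI(k^{-1/(2m-2)}<\lambda_j<b)$$
in (3) and (4). Add $\sum_{\lambda_j\ge b}\gamma_j(\hat\rho_j+\hat\sigma_p-1)$ to $T$, and denote the resulting untruncated estimator by $\hat\pi^*$.

**Theorem 2.** *Fix $\zeta>0$ and $\sigma_e,\sigma_p\in(0,1)$ with $J>0$. Let $n_1\asymp n_2\asymp n\to\infty$, and let the other parameters vary subject to (A1) and (A2). Suppose $k=o(n/\log n)$ if $m=2$, and $k=o(n^{(m-1)/(2m-3)})$ if $m\ge3$. Then $(\hat\pi^*-\pi)/\sqrt V\to_d\mathcal N(0,1)$, where*
$$V=\frac1{J^2}\Big\{\frac{\pi^2\sigma_e(1-\sigma_e)}{n_1}+\frac{(1-\pi)^2\sigma_p(1-\sigma_p)}{n_2}+\sum\frac{\gamma_j^2\rho_j(1-\rho_j)}{ns_j}\Big\}.$$
*The plug-in estimator $\hat V$, with its sum restricted to $\lambda_j\ge b$, satisfies $\hat V/V\to_p1$.*

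This is the variance in equation (2) of Rosin et al., so their Wald interval remains valid when centered at $\hat\pi^*$.

## 4 How many strata can be used

### 4.1 Strata of equal size

For $\gamma_j=1/k$ and separated groups, the main study terms in Theorem 1, capped at one, have order
$$\min\Big[1,\ \frac1{\sqrt n}\Big\{\frac1\tau\Big(1+\frac kn\Big)^{(m-1)/2}+\Big(1+\frac kn\Big)^{m-1}\Big\}\Big]. \tag{5}$$
Consistent estimation is therefore possible even when the fraction of the population living in unsampled strata tends to one.

### 4.2 Least favorable populations

For the rest of Section 4, constants may also depend on $\tau$. Suprema are over all populations with $k$ strata.

**Corollary 1.** *For separated groups,*
$$\sup_\gamma\mathcal R_\zeta(\gamma)\asymp\min\Big\{1,\ \frac1{\sqrt{n_1}}+\frac1{\sqrt{n_2}}+\frac1{\sqrt n}\Big(1+\frac kn\Big)^{m-1}+\frac{k^{1-1/(2m-2)}}n\Big\}.$$

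### 4.3 Groups with nearly equal selection ratios

Separation might appear dispensable, because merging groups with similar ratios causes little bias. This is correct for strata of equal size, but not in general.

**Theorem 3.** *Without separation,*
$$\sup_\gamma\mathcal R_0(\gamma)\asymp\min\Big\{1,\ \frac1{\sqrt{n_1}}+\frac1{\sqrt{n_2}}+\frac1{\sqrt n}+\frac{k^{1-1/(2m-2)}}n+\Big(\frac{k^{1-1/(2m-1)}}n\Big)^{m-1+1/(2m-1)}\Big\}.$$
*For strata of equal size, $\mathcal R_0(\gamma)$ has the same order as with separation.*

The last term arises when all selection ratios are close together and stratum sizes fall on two different scales. Table 1 lists the resulting thresholds. As $m$ grows, the exponents decrease to $1/2$ and $1$, the values in the unrestricted problems cited in Section 1.

**Table 1.** Conditions for uniform performance over all populations, with $\tau$ fixed and $n_1\asymp n_2\asymp n$. The first row gives necessary conditions. The other rows give necessary and sufficient conditions.

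| Estimators and model | Root-$n$ error | Consistency |
|---|---|---|
| Collapsing or other weights of form (1) | $k=O(n^{1/2})$ | $k=o(n)$ |
| All estimators, $m=2$, separated | $k=O(n)$ | $k=o(n^{3/2})$ |
| All estimators, $m=2$, not separated | $k=O(n^{15/16})$ | $k=o(n^{3/2})$ |
| All estimators, $m\ge3$, either case | $k=O(n^{(m-1)/(2m-3)})$ | $k=o(n^{(2m-1)/(2m-2)})$ |

## 5 Discussion

The existence of a valid collapsing improves the attainable number of strata by a power of the sample size, even when that collapsing cannot be found. The improvement cannot be obtained by collapsing on the basis of the counts. For separated groups, Theorem 1 shows that no estimator improves on (4) by more than a constant factor in worst-case error, whatever the target population.

Several limitations remain. The constants were not optimized and deteriorate with $m$, and no simulations were conducted, so an advantage at a particular sample size is not claimed. The bounds $m$ and $\kappa$ are treated as known. The lower bounds allow seroprevalence to vary arbitrarily across strata, so they do not apply under a correctly specified regression model. Without separation, the rate has been determined only for equal strata and for the least favorable population. A formula for every population in that case, and adaptation to unknown $m$, are left open.

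## Appendix A. Proof for Section 2

### A.1 Poisson sampling

The lower bounds use the following device. Given $a_j\in[1,2]$, put $s_j=\gamma_ja_j/\bar a$, where $\bar a=\sum\gamma_ja_j$. Then $r_j=a_j/\bar a\in[1/2,2]$. Condition (A1) holds if the $a_j$ take at most $m$ values, and (A2) holds if these values are at least $1/(2m)$ apart.

Recruit and test independent Poisson$(2\lambda_ja_j)$ numbers $N_j'$ of people from the strata. On the event $\mathcal E=\{\sum N_j'\ge n\}$, retain $n$ of them at random. Given the parameters and $\mathcal E$, the retained data have the law of the main study. Chebyshev's inequality gives $P(\mathcal E^c)\le2/n\le0.02$.

### A.2 Proof of Proposition 1

Let the assay be perfect and the $a_j$ independent and uniform on $\{1,2\}$. For $i=1,2$, consider the prevalences $\pi_j^{(i)}=I(\lambda_j\le1/8,\ a_j=i)$. The corresponding estimates are $\hat\pi^{(i)}=\sum W_j\pi_j^{(i)}$, with the same weights in both cases.

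If $W_j>0$, then $N_j'\ge1$. If also $\lambda_j\le1/8$, the posterior odds of $a_j=2$, given the recruited and retained counts, are $2^{N_j'}e^{-2\lambda_j}>3/2$. Therefore
$$\mathbb E\{(\hat\pi^{(2)}-\tfrac32\hat\pi^{(1)})I(\mathcal E)\}\ge0.$$
On the other hand,
$$\mathbb E\{(\pi^{(2)}-\tfrac32\pi^{(1)})I(\mathcal E)\}\le-\tfrac14\Gamma+\tfrac32\Gamma P(\mathcal E^c)\le-0.22\,\Gamma.$$
Subtracting shows that $5/2$ times the maximum risk is at least $0.22\,\Gamma$. ∎

## Appendix B. Proofs for Section 3

### B.1 Computation of variances

**Lemma 1.** *Let $1\le\ell\le2m-1$, and let $q_j$ be real numbers.*

*(a) The statistics $\sum q_j[x^\ell]_j$ and $\sum q_j[x^\ell]_j\hat\rho_j$ have means $\sum q_jr_j^\ell$ and $\sum q_jr_j^\ell\rho_j$, and variances at most $C\sum q_j^2/\Lambda_{j,\ell}$.*

*(b) If $\max_j|r_j-1|\le D$, the variance of $\sum q_j[(x-1)^\ell]_j$ is at most $C\sum_jq_j^2\sum_{i=1}^\ell D^{2(\ell-i)}\lambda_j^{-i}$.*

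*Proof.* Each statistic is the average, over ordered $\ell$-tuples of distinct participants, of $\sum_jq_j\prod_{p=1}^\ell(\xi_{pj}-\theta)$. Here $\xi_{pj}=I(Z_p=z_j)/\gamma_j$, except that $\xi_{1j}$ is multiplied by $X_1$ in the second statistic. Also, $\theta=0$ in (a) and $\theta=1$ in (b). The means follow.

Split each factor into its mean and its centered part. A nonempty set $S$ of $i$ positions contributes
$$h_S=\sum_jq_j\prod_{p\notin S}(\mathbb E\xi_{pj}-\theta)\prod_{p\in S}(\xi_{pj}-\mathbb E\xi_{pj}).$$
Centering in each coordinate is an orthogonal projection, and without centering the terms for different $j$ have disjoint supports. Hence $\mathbb Eh_S^2\le\sum_jq_j^2M^{2(\ell-i)}(\kappa/\gamma_j)^i$, with $M=\kappa$ in (a) and $M=D$ in (b).

Copies of $h_S$ based on different sets of participants are uncorrelated, so their average has variance at most $\mathbb Eh_S^2/\binom ni$. Sum over $S$, using $\binom ni\ge(n/i)^i$ and $\lambda_j^{-i}\le1/\Lambda_{j,\ell}$. ∎

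### B.2 Proof of the upper bound in Theorem 1

**Lemma 2.** *If $\zeta>0$, then for any deterministic weights $0\le u_j\le\gamma_j$ in (3),*
$$\mathbb E\sum u_j|\hat P(r_j)|\le C\Big(\sum u_j^2/\Lambda_{j,2m-2}\Big)^{1/2}+CUH^{-1/2}. \tag{B.1}$$

*Proof.* Let $\delta$ be the largest of the errors $|\sum u_j([x^\ell]_j-r_j^\ell)|$ for $\ell\le2m-2$ and $|\sum w_j([x^\ell]_j-r_j^\ell)|$ for $\ell\le2m-1$. Since $\Lambda_{j,\ell}$ is nonincreasing in $\ell$, Lemma 1 bounds $\mathbb E\delta$ by the right side of (B.1).

Uniformly over admissible $P$, the functions (3) are within $C\delta$ of their means. The polynomial $P_A$ is admissible and makes all these means zero. By the definition of $\hat P$, it follows that
$$\Big|\sum_{a\in A}u(a)Q(a)\hat P(a)\Big|\le C\delta\quad(\deg Q\le m-2),$$
$$\Big|\sum_{a\in A}w(a)Q(a)\hat P(a)\Big|\le C\delta\quad(\deg Q\le m-1)$$
for polynomials $Q$ with bounded coefficients. Here $u(a)$ and $w(a)$ are the total weights of the strata with $r_j=a$.

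Choose $a_0\in A$ with $w(a_0)\ge U/m$. The second inequality with $Q=\prod_{a\ne a_0}(x-a)$, together with (A2), gives $U|\hat P(a_0)|\le C\delta$. For any other $a_1\in A$, the first inequality with $Q=\prod_{a\ne a_0,a_1}(x-a)$ gives
$$u(a_1)|\hat P(a_1)|\le C\delta+Cu(a_0)|\hat P(a_0)|\le C\delta.$$
Summing over $A$ proves the lemma. ∎

Let $T'=\sum v_j\{1-\hat P(r_j)\}(\rho_j+\hat\sigma_p-1)$. The coefficients of $\hat P$ are bounded, so $|T-T'|$ is at most a constant times the sum of the absolute errors of the statistics in Lemma 1(a), with $q=v$ and $\ell\le m$. Since $\rho_j+\hat\sigma_p-1=J\pi_j+\hat\sigma_p-\sigma_p$,
$$\mathbb E\Big|T-J\sum v_j\pi_j\Big|\le C\Big(\sum\frac{v_j^2}{\Lambda_{j,m}}\Big)^{1/2}+\frac{C\sum v_j}{\sqrt{n_2}}+J\,\mathbb E\sum v_j|\hat P(r_j)|. \tag{B.2}$$
Moreover, $|\pi-\sum v_j\pi_j|\le\sum(\gamma_j-v_j)$, and
$$\sum v_j|\hat P(r_j)|\le\sum u_j|\hat P(r_j)|+C\sum(\gamma_j-u_j).$$
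Finally, for any numerator $T$, the truncated ratio satisfies
$$|\hat\pi-\pi|\le2(|T-J\pi|+|\hat J-J|)/J. \tag{B.3}$$
This is immediate if $\hat J\ge J/2$, and otherwise the right side exceeds one. Combining these inequalities with $J\ge\tau$ and $\mathbb E|\hat J-J|\le n_1^{-1/2}+n_2^{-1/2}$ proves the upper bound. ∎

Under approximate homogeneity, replace each $r_j$ by the nearest group value in the proof of Lemma 2. Both $\delta$ and $\sum u_j|\hat P(r_j)|$ change by at most $C\eta$, which proves the remark after Theorem 1.

### B.3 Proof of the lower bound in Theorem 1

Take $\sigma_e=\sigma_p=(1+\tau)/2$ unless stated otherwise. Below, $c_0>0$ is a sufficiently small constant depending only on $m$.

**Parametric terms.** Start from $s=\gamma$ and $\pi_j=1/2$, so that $\rho_j=1/2$. Consider three alternatives.

1. Raise every $\pi_j$ by $c_0\min\{1,1/(\tau\sqrt n)\}$. This changes $\rho_j$ by at most $c_0/\sqrt n$.
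2. Raise $\sigma_e$ by $h=c_0\min(\tau,n_1^{-1/2})$ and set $\pi_j=\tau/\{2(\tau+h)\}$. This leaves $\rho_j$ unchanged and moves $\pi$ by at least $h/(4\tau)$.
3. Make the symmetric change to $\sigma_p$.

Each alternative is within total variation $1/2$ of the starting point. The two-point bound (Tsybakov, 2009, Ch. 2) gives, for every $\zeta\ge0$,
$$\mathcal R_\zeta(\gamma)\ge c\min\{1,\tau^{-1}(n^{-1/2}+n_1^{-1/2}+n_2^{-1/2})\}. \tag{B.4}$$

**Reduction to single strata.** Consider two priors under which the pairs $(a_j,\pi_j)$ of Appendix A.1 are independent. Let $d_j^2=\sum(\sqrt{p_0}-\sqrt{p_1})^2$ be the squared Hellinger distance between the two marginal laws of the recruited count and test results in stratum $j$.

**Lemma 3.** *Suppose both priors are supported on $\mathcal M_\zeta$, and $\pi_j$ is nonrandom whenever $\lambda_j>1$. If $\sum d_j^2\le1/16$ and the prior means of $\pi$ differ by $g$, then $\mathcal R_\zeta(\gamma)\ge cg$.*

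*Proof.* By (B.4), assume $g\ge8/\sqrt n$. Under either prior, $\operatorname{Var}(\pi)\le1/(4n)$, so $P(|\pi-\mathbb E\pi|\ge g/4)\le1/16$. Given an estimator with maximum risk $R$, select the prior whose mean is nearer to the estimate. Each error probability is at most $4R/g+1/16+0.02$. The total variation distance is at most $(\sum d_j^2)^{1/2}\le1/4$, so the two error probabilities sum to at least $3/4$. Thus $R\ge g/16$. ∎

**Lemma 4.** *Let $\lambda_j\le1$. Let $G_0,G_1$ be priors for $(a_j,\pi_j)$ on $[1,2]\times\{0,1\}$, each giving probability at least $1/4$ to both values of $\pi_j$. Put $M_{p,y}=\int a_j^pI(\pi_j=y)\,d(G_1-G_0)$. Suppose $M_{p,y}=0$ for $1\le p<\ell$, and $|M_{p,y}|\le t4^p$ for $p\ge\ell$. Then $d_j^2\le Ct^2\lambda_j^\ell$. If $a_j$ has the same law under both priors, then $d_j^2\le C\tau^2t^2\lambda_j^\ell$.*

*Proof.* Write $\lambda=\lambda_j$, and let $f_i(p,y)$ be the probability under $G_i$ that $N_j'=p$ and $\pi_j=y$. Expanding $e^{-2\lambda a}$ gives
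$$f_1(p,y)-f_0(p,y)=\frac1{p!}\sum_{i\ge0}\frac{(-1)^i(2\lambda)^{p+i}}{i!}M_{p+i,y}.$$
For $p\ge1$, its absolute value is at most $Ct\,8^p\lambda^{\max(p,\ell)}/p!$. The same bound holds for $p=0$ after summing over $y$, because $M_{0,0}+M_{0,1}=0$. Also $f_0(p,y)\ge c(2\lambda)^p/p!$.

The data are a randomized function of $(N_j',\pi_jI(N_j'\ge1))$. Bounding squared Hellinger distance by the $\chi^2$ divergence of this pair yields
$$d_j^2\le Ct^2\sum_{p\ge0}\frac{32^p}{p!}\lambda^{2\max(p,\ell)-p}\le Ct^2\lambda^\ell.$$

For the last claim, let $B_y$ be the mass function of $p$ test results given $\pi_j=y$. The probabilities of the observed data now differ by $\{f_1(p,1)-f_0(p,1)\}(B_1-B_0)$. Under $G_0$ they are at least $c(2\lambda)^p(B_0+B_1)/p!$. Summing over test results gives
$$\sum\frac{(B_1-B_0)^2}{B_0+B_1}\le2\sum(\sqrt{B_1}-\sqrt{B_0})^2\le4p\tau^2.$$
The $p$th term of the preceding series therefore gains the factor $4p\tau^2$. ∎

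**Dual form of (2).** It holds that
$$\Phi_\ell(\tau)=\max\Big\{\sum\gamma_jt_j:\ 0\le t_j\le1,\ \tau^2\sum\Lambda_{j,\ell}t_j^2\le1\Big\}. \tag{B.5}$$
Indeed, Cauchy-Schwarz bounds the right side by (2). If $\tau^2\sum\Lambda_{j,\ell}\le1$, equality is attained at $t_j=1$ and $u_j=0$. Otherwise take
$$t_j=\min\{1,\gamma_j/(\theta\Lambda_{j,\ell})\},\qquad u_j=\theta\Lambda_{j,\ell}t_j,$$
with $\theta>0$ chosen to make the constraint an equality. The two terms of (2) are then $\sum(\gamma_j-u_j)t_j$ and $\sum u_jt_j$, which proves (B.5).

By Cauchy-Schwarz, strata with $\lambda_j>1$ contribute at most $\min\{1,1/(\tau\sqrt n)\}$ to (B.5), and this is covered by (B.4). To obtain a lower bound of order $\Phi_\ell(\tau)$, it thus suffices to obtain one of order $\sum_{\lambda_j\le1}\gamma_jt_j$ for a maximizer $t$.

**The term $\Phi_m(\tau)$.** Let $x_i=1+i/(2m)$ for $0\le i<m$. Choose $\alpha_i$ with $\sum_i\alpha_ix_i^p=I(p=0)$ for $0\le p<m$, which is a nonsingular Vandermonde system. In strata with $\lambda_j>1$, set $(a_j,\pi_j)=(1,0)$. Elsewhere let $a_j$ be uniform on the $x_i$. Given $a_j=x_i$, let $\pi_j$ be Bernoulli with mean $1/2$ under the first prior and mean $1/2+c_0t_j\alpha_i$ under the second.

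The last claim of Lemma 4, with $\ell=m$, gives $\sum d_j^2\le Cc_0^2$. The prior means of $\pi$ differ by $(c_0/m)\sum_{\lambda_j\le1}\gamma_jt_j$. Lemma 3 applies.

**Priors with different selection ratios.** Given nodes $1=x_0<\dots<x_\ell\le2$, write the divided difference as
$$f[x_0,\dots,x_\ell]=\sum_i\alpha_if(x_i),\qquad \alpha_i=\prod_{i'\ne i}(x_i-x_{i'})^{-1}.$$
These $\alpha_i$ alternate in sign and sum to zero. Put $\Delta=2/\sum_i|\alpha_i|$ and $D=x_\ell-1$. The masses $\Delta|\alpha_i|$ define a probability distribution $F_0$ on the even-indexed nodes and another, $F_1$, on the odd-indexed nodes. They satisfy $\int f\,d(F_1-F_0)=\pm\Delta f[x_0,\dots,x_\ell]$.

Under $G_i$, draw $a_j$ from $F_i$, and let $\pi_j$ be Bernoulli with mean
$$\frac14+\frac{1-1/a_j}{2D}\in\Big[\frac14,\frac34\Big].$$
The divided difference of $x^p$ is zero for $0\le p<\ell$ and lies in $[0,4^p]$ otherwise. That of $1/x$ is $(-1)^\ell/\prod_ix_i$. Lemma 4 therefore applies with $t=2\Delta/D$, and for $\lambda_j\le1$,
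$$d_j^2\le C(\Delta/D)^2\lambda_j^\ell,\qquad|\mathbb E_{G_1}\pi_j-\mathbb E_{G_0}\pi_j|\ge2^{-\ell-1}\Delta/D. \tag{B.6}$$
The sign of the difference in means depends only on $\ell$.

**The term $\Phi_{2m-2}(1)$.** Take $\ell=2m-2$ and $x_i=1+i/(2m)$, and let $t$ attain $\Phi_{2m-2}(1)$ in (B.5). In a stratum with $\lambda_j\le1$, use $G_0$ or $G_1$ with probability $c_0t_j$. With the remaining probability, set $a_j=1$ and let $\pi_j$ be Bernoulli$(1/4)$. In the other strata set $(a_j,\pi_j)=(1,0)$.

The first prior uses the $m$ even-indexed nodes. The second uses $x_0$ and the $m-1$ odd-indexed nodes. Both are supported on $\mathcal M_\zeta$. The mixing multiplies $\Delta$ in (B.6) by $c_0t_j$. Hence $\sum d_j^2\le Cc_0^2$, and the prior means differ by at least $cc_0\sum_{\lambda_j\le1}\gamma_jt_j$. Lemma 3 applies.

**The term $H^{-1/2}$.** If strata with $\lambda_j>1$ contain at least half the population, then $H\ge n/2$ and (B.4) suffices. Otherwise take $\ell=2m-1$, $\eta=c_0\min(1,H^{-1/2})$, $x_1=1+\eta$, and $x_i=1+i/(2m)$ for $i\ne1$. Then $\Delta\asymp\eta$ and $D\asymp1$.

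Use $G_0$ or $G_1$ in every stratum with $\lambda_j\le1$. In the other strata set $\pi_j=0$, with $a_j=x_0$ under the first prior and $a_j=x_1$ under the second. Each prior uses $m$ nodes at least $1/m$ apart. For $\lambda_j>1$, the Hellinger distance between Poisson laws gives $d_j^2\le2\lambda_j(\sqrt{1+\eta}-1)^2\le\lambda_j\eta^2$. Together with (B.6), this yields $\sum d_j^2\le C\eta^2H\le Cc_0^2$. The prior means differ by at least $c\eta$, so Lemma 3 applies.

Every term in Theorem 1, capped at one, is now a lower bound up to a constant. The same is therefore true of their capped sum. ∎

### B.4 Proof of asymptotic normality

The hypotheses of Theorem 2 imply $k\log n=o(n)$ and $k^{1-1/(2m-2)}=o(\sqrt n)$. Thus $b/\log n\to\infty$, and strata with $\lambda_j<b$ have total proportion at most $kb/n\to0$. Strata with $\lambda_j\le k^{-1/(2m-2)}$ have total proportion $o(n^{-1/2})$. Also $H\ge n-k$, and
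$$\sum\frac{v_j^2}{\Lambda_{j,m}}\le\sum\frac{u_j^2}{\Lambda_{j,2m-2}}\le\frac Un+\frac{k^{2-2/(2m-2)}}{n^2}=o(1/n).$$
By (B.1) and (B.2), the polynomial part of the numerator equals $J\sum_{\lambda_j<b}\gamma_j\pi_j+o_p(n^{-1/2})$. Hence
$$\hat J(\hat\pi^*-\pi)=\sum_{\lambda_j\ge b}\gamma_j(\hat\rho_j-\rho_j)-\pi(\hat\sigma_e-\sigma_e)+(1-\pi)(\hat\sigma_p-\sigma_p)+o_p(n^{-1/2}).$$

Chernoff's inequality and a union bound give $N_j/(ns_j)\to_p1$ and $\hat\rho_j-\rho_j\to_p0$, uniformly over $\lambda_j\ge b$. Given the stratum memberships, the leading terms form a sum of independent centered variables, each of size $O(1/n)$ with probability tending to one. Their total variance is $J^2V\{1+o_p(1)\}$, because $V\asymp1/n$ and the omitted strata contribute $o(1/n)$ to $V$. The Lindeberg-Feller theorem and Slutsky's theorem give the normal limit. The same uniform convergence gives $\hat V/V\to_p1$. ∎

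## Appendix C. Proofs for Section 4

### C.1 Proof of (5) and Corollary 1

For equal strata, (B.5) and Cauchy-Schwarz give
$$\Phi_\ell(\tau)=\min\{1,\tau^{-1}n^{-1/2}\max(1,k/n)^{(\ell-1)/2}\}.$$
Also $H^{-1/2}=n^{-1/2}\max(1,k/n)^{m-1}$. This proves (5).

For any population, $\Phi_m(\tau)\le\tau^{-1}\Phi_{2m-2}(1)$. Let $\ell=2m-2$, and let $t$ be feasible for $\Phi_\ell(1)$. Hölder's inequality gives
$$\sum_{\lambda_j\le1}\lambda_jt_j\le\sum_{\lambda_j\le1}(\lambda_j^\ell t_j^2)^{1/\ell}\le k^{1-1/\ell}.$$
Thus $\Phi_\ell(1)\le n^{-1/2}+k^{1-1/\ell}/n$. Strata with $\gamma_j\ge1/(2k)$ contain at least half the population, so $H\ge(n/2)\min\{1,n/(2k)\}^{2m-2}$. This proves the upper bound in the corollary.

Equal strata attain the order of the bound on $H^{-1/2}$. For the other term, give $k-1$ strata the size $\lambda_j=\min(k^{-1/\ell},n/k)$, and take $t_j=1$ on these strata and zero on the last. Then $\Phi_\ell(1)\ge\frac12\min(1,k^{1-1/\ell}/n)$. ∎

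### C.2 Proof of the upper bound in Theorem 3

Write $L=2m-1$.

**Lemma 5.** *Let $A,A'\subset[1/\kappa,\kappa]$ have at most $m$ points each. Let $\mu,\mu'$ be measures on $A,A'$ with the same total mass $\Gamma$, and let $0\le\nu\le\mu$ and $0\le\nu'\le\mu'$. Let $\delta_\ell$ bound the absolute values of the moments of orders $1,\dots,\ell$ of both $\mu-\mu'$ and $\nu-\nu'$. Put $g=|\nu(A)-\nu'(A')|$.*

*(a) Always $g\le C\delta_L$. If $|A\cup A'|<2m$, then $g\le C\delta_{L-1}$.*

*(b) If $|A\cup A'|=2m$, then for any distinct $x_0,x_1\in A\cup A'$,*
$$g\le C\delta_{L-1}+C\Gamma\prod_{x\in(A\cup A')\setminus\{x_0,x_1\}}|x_1-x|.$$

*Proof.* Let $\ell\in\{L-1,L\}$, so that $\ell\ge m$. For $B\subset A\cup A'$ with $|B|\le\ell$, let $P_B(x)=\prod_{a\in B}(1-x/a)$. Its coefficients are bounded and its constant term is one. Therefore
$$g\le C\delta_\ell+\int|P_B|\,d(\mu+\mu'),\qquad\Big|\int P_B\,d(\mu-\mu')\Big|\le C\delta_\ell.$$
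If $|A\cup A'|\le\ell$, take $B=A\cup A'$. If $|A\cup A'|=\ell+1$, some point belongs to only one of the two sets. Omitting just that point from $B$ makes the two integrals equal in absolute value. This proves (a).

In (b), the sets are disjoint. Omitting $x_0$ and $x_1$ from $B$ gives
$$\int|P_B|\,d(\mu+\mu')\le\Big|\int P_B\,d(\mu-\mu')\Big|+2\Gamma|P_B(x_1)|,$$
which proves the claim. ∎

**Construction.** Put $\epsilon=(k^{1-1/L}/n)^{1/2}$. Assume $\epsilon\le1$, since otherwise the bound is trivial. Define
$$R=n^{-1/2}+k^{1-1/(L-1)}/n+\epsilon^{L-1+2/L},\qquad\lambda_-=k^{-1/(L-1)},\qquad\lambda_+=(n/k)\epsilon^{2/L}.$$
Note that
$$k\lambda_+^{2-L}/n^2=\epsilon^{2(L-1+2/L)}. \tag{C.1}$$
Strata with $\lambda_j\le\lambda_-$ have total proportion at most $R$. Divide the others into
$$\mathcal S_{L-1}=\{j:\lambda_-<\lambda_j\le\lambda_+\},\qquad\mathcal S_L=\{j:\lambda_j>\max(\lambda_-,\lambda_+)\}.$$
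The first set has total proportion at most $\epsilon^{2/L}$. By the definition of $\lambda_-$ and (C.1), $\sum_{\mathcal S_\ell}\gamma_j^2/\Lambda_{j,\ell}\le R^2$ for $\ell=L-1,L$.

Let $\omega_j$ be proportional to $\gamma_jI\{\gamma_j\ge1/(2k)\}$, with sum one. Then $\omega_j\le2\gamma_j$ and $\sum\omega_j^2\lambda_j^{-i}\le Ce_i^2$, where $e_i=(k^{i-1}/n^i)^{1/2}$.

Consider candidates $(r',\rho')$ with $r'$ satisfying (A1) and $\rho'\in[0,1]^k$. Put $D(r')=\max_j|r_j'-1|$. Let $S(r',\rho')$ be the largest of the quantities
$$\frac1R\Big|\sum_{\mathcal S_\ell}\gamma_j\{[x^p]_j-(r_j')^p\}\Big|,\qquad\frac1R\Big|\sum_{\mathcal S_\ell}\gamma_j\{[x^p]_j\hat\rho_j-(r_j')^p\rho_j'\}\Big|$$
for $\ell\in\{L-1,L\}$ and $1\le p\le\ell$, and
$$\frac{\big|\sum\omega_j\{[(x-1)^p]_j-(r_j'-1)^p\}\big|}{\sum_{i=1}^pD(r')^{p-i}e_i}$$
for $1\le p\le L$. From now on let $(r',\rho')$ be a minimizer, which exists by compactness. Estimate $\sum\gamma_j\rho_j$ by $\sum\gamma_j\rho_j'$.

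**Error bound.** Write $S_0=S(r,\rho)$. Then $S(r',\rho')\le S_0$, and $\mathbb ES_0\le C$ by Lemma 1. Let $A$ and $A'$ be the sets of values of $r$ and $r'$.

For each $\mathcal S_\ell$, apply Lemma 5 with $\mu$ placing mass $\gamma_j$ and $\nu$ placing mass $\gamma_j\rho_j$ at $r_j$, for $j\in\mathcal S_\ell$. Define $\mu'$ and $\nu'$ likewise. Then $\delta_\ell=2S_0R$ is a valid bound. The error from $\mathcal S_L$ is at most $CS_0R$, and so is the error from $\mathcal S_{L-1}$ unless $|A\cup A'|=2m$.

In that remaining case, let $D=\max\{D(r),D(r')\}$. Choose $x_1\in A$ whose strata have total $\omega$-weight at least $1/m$. The polynomial
$$Q(x)=\prod_{a\in(A\cup A')\setminus\{x_1\}}(x-a)$$
has coefficient at most $CD^{L-p}$ in absolute value on $(x-1)^p$. The last component of $S$ therefore gives
$$\frac{|Q(x_1)|}m\le\Big|\sum\omega_j\{Q(r_j)-Q(r_j')\}\Big|\le CS_0\sum_{i=1}^LD^{L-i}e_i\le CS_0(D^{L-1}n^{-1/2}+\epsilon^L).$$
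The final step holds because the summands form a geometric sequence, with $e_1=n^{-1/2}$ and $e_L=\epsilon^L$.

Since $\sum\gamma_jr_j=1$, the convex hull of $A$ contains one. Hence the point $x_0\in A\cup A'$ farthest from $x_1$ satisfies $|x_1-x_0|\ge D/2$. The product in Lemma 5(b) is then at most
$$\min\{(2D)^{L-1},\ CS_0(D^{L-2}n^{-1/2}+\epsilon^L/D)\}\le C(1+S_0)(n^{-1/2}+\epsilon^{L-1}),$$
as is seen by considering $D\le\epsilon$ and $\epsilon<D\le\kappa$ separately. Multiplying by $\Gamma\le\epsilon^{2/L}$ shows that the total error is at most $C(1+S_0)R$. Applying (B.3) with $T=\sum\gamma_j\rho_j'+\hat\sigma_p-1$ proves the upper bound.

For equal strata, put every stratum in $\mathcal S_L$, take $R=n^{-1/2}(1+k/n)^{m-1}$, and use only Lemma 5(a). The resulting bound matches (5) for fixed $\tau$. ∎

### C.3 Proof of the lower bound in Theorem 3

The model $\mathcal M_0$ contains $\mathcal M_{1/(4m)}$. Theorem 1 therefore gives the lower bound for equal strata. Corollary 1 covers the case $\epsilon>1$ and every term except $\epsilon^{L-1+2/L}$. If $\epsilon\le1$ and $\lambda_+>1$, then (C.1) bounds the square of that term by $k\lambda_+/n^2\le1/n$. It remains to treat $\epsilon\le1$ and $\lambda_+\le1$.

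Give $\lfloor k/2\rfloor$ *rare* strata the size $\lambda_j=\lambda_+$. Their total proportion lies between $\epsilon^{2/L}/3$ and $1/2$. Divide the rest of the population equally among the other strata, so that these have $\lambda_j\le2n/k$.

Use the construction preceding (B.6) with $\ell=L$ and nodes $x_i=1+ic_0\epsilon$. Then $D=Lc_0\epsilon$ and $\Delta\asymp(c_0\epsilon)^L$. In rare strata use $G_0$ or $G_1$. In the others set $\pi_j=0$ and draw $a_j$ from $F_0$ or $F_1$. Each prior uses $m$ nodes and is supported on $\mathcal M_0$.

By (B.6), the prior means of $\pi$ differ by at least $cc_0^{L-1}\epsilon^{L-1+2/L}$. The rare strata contribute at most
$$Ck(c_0\epsilon)^{2L-2}\lambda_+^L=Cc_0^{2L-2}$$
to $\sum d_j^2$.

In any other stratum, only the count is informative. Put $\theta=2\lambda_j$, so that $\theta D^2\le4L^2c_0^2k^{-1/L}\le1$. Let $p_a$ be the Poisson$(\theta a)$ mass function, and let $a_*=\exp\int\log a\,dF_0\in[1,1+D]$. Since $a_*\ge1+\int\log a\,dF_0\ge\int a\,dF_0-D^2/2$, Jensen's inequality gives
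$$\int p_a\,dF_0\ge e^{-\theta D^2/2}p_{a_*}.$$
Direct summation gives
$$\sum_{N\ge0}\frac{p_a(N)p_{a'}(N)}{p_{a_*}(N)}=\exp\{\theta(a-a_*)(a'-a_*)/a_*\}.$$
The moments of $F_0$ and $F_1$ agree through order $L-1$. Expanding the exponential therefore yields
$$d_j^2\le e^{1/2}\sum_{i\ge L}\frac{(\theta/a_*)^i}{i!}\Big\{\int(a-a_*)^i\,d(F_1-F_0)\Big\}^2\le C(\theta D^2)^L\le\frac{Cc_0^{2L}}k.$$
Thus $\sum d_j^2\le1/16$ for small $c_0$. Lemma 3 gives $\mathcal R_0(\gamma)\ge c\,\epsilon^{L-1+2/L}$, which is the last term in Theorem 3. ∎
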